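\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{mydef}{Definition}
\newtheorem{mytheo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Coro}{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rng}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\step}[1]{\par\smallskip\underline{\textbf{#1:}}}

\begin{document}

\title{On the Individual Secrecy Capacity of More Capable Broadcast Channels With Message Cognition:\\ A Tight Factor of $K+1$ for $K$ Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a discrete memoryless broadcast channel with one eavesdropper and $K\ge2$ legitimate receivers. Every legitimate receiver is more capable than the eavesdropper, wants the common messages and one individual message, and knows all other individual messages. For $K=2$, Mansour, Schaefer and Boche stated a single-letter formula for the individual secrecy capacity region. It is shown that the true region can exceed this formula by a factor arbitrarily close to three, and never by more. For the $K$-receiver form of the formula, the smallest dilation that contains the capacity region of every such channel is $K+1$ under either of their two individual secrecy criteria, and $K$ under joint secrecy. These constants stay the same if the formula is evaluated on blocks of any fixed length. The extremal channels have large alphabets and give the receivers secrecy advantages of very different sizes. A symmetrized channel removes this imbalance: for a single confidential message, the worst-case ratio of the secrecy capacity to the formula, again on blocks of any fixed length, is unbounded as the number of more capable receivers grows.
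\end{abstract}

\begin{IEEEkeywords}
broadcast channel, message cognition, individual secrecy, more capable channels, multi-letter extension, random hashing.
\end{IEEEkeywords}

\section{Introduction}
Superposition coding is optimal for the two-receiver broadcast channel (BC) with degraded message sets, as K\"orner and Marton proved in \cite{KM}. With three receivers this can fail. Nair and El Gamal improved on it by indirect decoding \cite{NEG}. Nair and Yazdanpanah treated the case in which two receivers want both messages, and found a channel on which the two-letter superposition region exceeds the single-letter one \cite{NY}. Nair and Xia showed that a more capable ordering of three receivers does not make superposition coding optimal for private messages \cite{NX}. Recently, a two-letter gain was also found for Marton's inner bound \cite{HLL}.

The secrecy capacity of a channel with one legitimate receiver is known from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. For several legitimate receivers, a general lower bound was given in \cite{LKPS}. Chia and El Gamal enlarged it for two receivers by indirect decoding and Marton coding, and proved a converse when both receivers are less noisy than the eavesdropper \cite{CEG}.

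Mansour, Schaefer and Boche \cite{MSB} gave each of the two receivers an additional individual message that is known to the other one. They distinguished joint secrecy from two forms of individual secrecy, under which one message may serve as a key for another. Related individual secrecy schemes appear in \cite{CKS,TOA}. In \cite[Theorems 5 and 6]{MSB}, the less noisy assumption is relaxed to the more capable one and single-letter capacity regions are stated. The example in \cite{NY} contradicts the non-secrecy result \cite[Theorem 1]{MSB}, but it does not address these two theorems.

In this paper we determine by how much the individual secrecy region of \cite{MSB} can be improved, for any number $K$ of cognizant, more capable receivers. Let $\mathcal C$ be the capacity region, and let $\mathcal R_k$ be the $K$-receiver form of their formula, evaluated on blocks of length $k$. For every fixed $k$, the smallest $\lambda$ such that $\mathcal C\subseteq\lambda\mathcal R_k$ for all these channels is
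\[
\lambda=K+1\quad\text{under individual secrecy},\qquad \lambda=K\quad\text{under joint secrecy}.
\]
In particular, \cite[Theorem 6]{MSB} is false, and its worst-case loss is exactly three. We also show that the loss is unbounded for a single confidential message when the number of receivers grows.

The upper bounds on $\lambda$ follow by time sharing, so the main work is a construction. We build a channel on which a short input block can give a secrecy advantage to essentially only one receiver at a time, whereas a long block serves all of them at once. The long block consists of nested chains of correlated inputs, with one chain length for each receiver. The eavesdropper resolves a chain from its beginning, which makes some of its observations redundant. The selected receiver resolves the chain in the opposite direction and has no such redundancy. The chains resemble block Markov coding with backward decoding \cite{WM}, and the entropy estimate that we use is a variant of standard hashing bounds \cite{BBCM,YAG}.

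Section~\ref{Sec:Model} introduces the model, the secrecy criteria and the single-letter region. Section~\ref{Sec:Channel} constructs and analyzes the channel. Section~\ref{Sec:Gap} contains the two main theorems and identifies the step in \cite{MSB} that fails.

\subsection*{Notation}
All alphabets are finite and logarithms are to base two. We write $X^i=(X_1,\ldots,X_i)$ and $\tilde X^i=(X_i,\ldots,X_n)$, while $X_{\sim i}$ is a block with its $i$th letter removed. The integers from $a$ to $b$ form the set $\rng ab$, and $a^+=\max[a,0]$. For a subvector $V$ of a random input, $\imath(V)=-\log Q(V)$ is its self-information, where $Q$ is the distribution of $V$. Adding components to $V$ never decreases $\imath(V)$.

\section{Secrecy in BC With $K$ Cognizant Receivers}
\label{Sec:Model}
In this section, we extend the model and the region of \cite{MSB} from two to $K\ge2$ legitimate receivers.

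\subsection{System Model and Channel Comparison}
We consider a discrete memoryless BC $Q(y_1,\ldots,y_K,z|x)$ with eavesdropper $Z$. Auxiliary variables are always independent of the outputs given the input. The \emph{advantage} of receiver $j$ is
\[
D_j(X^n|W)\triangleq\I(X^n;Y_j^n|W)-\I(X^n;Z^n|W).
\]
\begin{mydef}
$Y_j$ is more capable than $Z$ if $D_j(X)\ge0$ for every input distribution. It is less noisy than $Z$ if $\I(V;Y_j)\ge\I(V;Z)$ for every $(V,X)$. The BC is called more capable if all $K$ legitimate receivers are more capable than $Z$.
\end{mydef}
The following form of the Csisz\'ar sum identity \cite{CK} shows that $D_j(X^n|W)\ge0$ on a more capable BC.
\begin{Lemma}
\label{Lem:Tel}
$D_j(X^n|W)=\sum_{i=1}^nD_j(X_i|W\,Y_j^{i-1}\tilde Z^{i+1})$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{App:Tel}.
\end{IEEEproof}

\begin{mydef}
A code of length $n$ has independent uniform messages $M_c,M_0,M_1,\ldots,M_K$ with rates $R_c,R_0,R_1,\ldots,R_K$, and a stochastic encoder that maps them to $X^n$. Receiver $j$ knows $M_l$ for all $l\in\rng1K\setminus\{j\}$ and decodes $(M_c,M_0,M_j)$. The eavesdropper decodes $M_c$.
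\end{mydef}

\subsection{Secrecy Criteria}
Each criterion in \cite{MSB} protects certain groups of the confidential messages $M_0,\ldots,M_K$. The confidential messages outside a group can act as a key for it. We denote their total rate, minimized over the protected groups, by $R_\otimes$.

\step{1. Joint secrecy} We require $\I(M_0M_1\cdots M_K;Z^n)\to0$. Here $R_\otimes=0$.

\step{2. Individual secrecy of flows} We require $\I(M_0M_j;Z^n)\to0$ for all $j\in\rng1K$. Here $R_\otimes=\sum_{j\ge1}R_j-\max_{j\ge1}R_j$. This is the criterion of \cite[Theorem 6]{MSB}.

\step{3. Individual secrecy of messages} We require $\I(M_j;Z^n)\to0$ for all $j\in\rng0K$. Here $R_\otimes=\sum_{j\ge0}R_j-\max_{j\ge0}R_j$.

\begin{mydef}
A rate tuple is achievable if there are codes with these rates whose average error probability tends to zero and which satisfy the selected criterion. The capacity region $\mathcal C$ is the closure of the set of achievable tuples.
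\end{mydef}

\subsection{The Single-Letter Region}
Let $\mathcal R_1$ be the set of nonnegative tuples that satisfy, for some $(U,X)$ and all $j\in\rng1K$,
\begin{subequations}\label{Equ:Reg}
\begin{align}
R_c&\le\I(U;Z)\label{Equ:a}\\
R_0+R_j-R_\otimes&\le D_j(X|U)\label{Equ:b}\\
R_0+R_j&\le\I(X;Y_j|U)\label{Equ:c}\\
R_c+R_0+R_j-R_\otimes&\le\I(U;Z)+D_j(X)\label{Equ:d}\\
R_c+R_0+R_j&\le\I(X;Y_j).\label{Equ:e}
\end{align}
\end{subequations}
The right side of \eqref{Equ:d} equals $\I(X;Y_j)-\I(X;Z|U)$. For $K=2$ and secrecy of flows we have $R_\otimes=\min[R_1,R_2]$. Then \eqref{Equ:Reg} is exactly the region of \cite[Theorem 6]{MSB}, with each minimum written as two inequalities.

The region $\mathcal R_k$ is obtained by replacing one channel use with $k$ uses and dividing the right sides by $k$. Product distributions give $\mathcal R_1\subseteq\mathcal R_k$. We treat these regions as formulas. The only coding theorem that we need is the following standard one.

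\begin{Prop}
\label{Prop:Ach}
A tuple with $R_c=0$ is achievable if, for some block input $X^b$ and some $R_r\ge0$,
\[
R_0+R_j+R_r<\tfrac1b\I(X^b;Y_j^b)\quad\text{for all }j\in\rng1K,\qquad R_\otimes+R_r>\tfrac1b\I(X^b;Z^b).
\]
\end{Prop}
\begin{IEEEproof}
Regard a block as one letter, so that $b=1$. Draw an i.i.d.\ codeword for every value of the messages and of a randomization index of rate $R_r$. Given its side information, receiver $j$ has $2^{n(R_0+R_j+R_r)}$ candidates, so its expected error probability vanishes.

Given the messages of a protected group, the input is chosen uniformly from at least $2^{n(R_\otimes+R_r)}$ i.i.d.\ codewords. For a random codebook of rate above $\I(X;Z)$, the expected relative entropy between the output distribution and $Q_Z^n$ tends to zero \cite{HK}. Its average over the messages of the group bounds the leakage. There are finitely many groups and receivers, so one codebook meets all requirements.
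\end{IEEEproof}

\section{A More Capable BC With $K$ Levels}
\label{Sec:Channel}
In this section, we construct the channel. We first bound what short input blocks can achieve, and then exhibit a long block that does much better.

\subsection{Random Hashing}
A \emph{hash} of length $b$ of a subvector $V$ is $h(V)$, where $h$ is uniform over all functions from the alphabet of $V$ to $\{0,1\}^b$. Different hashes use independent functions, which are independent of the input. Entropies of hashes are always conditioned on these functions.

\begin{Lemma}
\label{Lem:Hash}
Let $X$ have any distribution, and let $W$ consist of $s$ hashes, of lengths $b_1,\ldots,b_s$, of subvectors $V_1,\ldots,V_s$ of $X$. Put
\[
\psi(X)=\min_{\mathcal T\subseteq\rng1s}\Big[\imath\big((V_a)_{a\in\mathcal T}\big)+\sum_{a\notin\mathcal T}b_a\Big].
\]
Then $|\Ent(W)-\E\psi(X)|\le s$.
\end{Lemma}

\begin{Lemma}
\label{Lem:Mono}
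If $V$ is a subvector of $V'$, then for every input distribution a hash of $V'$ has at least the entropy of a hash of $V$ of the same length.
\end{Lemma}
\begin{IEEEproof}
See Appendices~\ref{App:Hash} and \ref{App:Mono}.
\end{IEEEproof}

\subsection{The Channel}
Fix an integer $m\ge\max[K,50]$. For $j\in\rng1K$ define
\[
\epsilon_j=m^{-1-(K+1)(K-j)},\quad n_j=m/\epsilon_j,\quad u_j=Kn_1m^j,\quad r_j=\sum_{l>j}u_l,\quad c_j=\epsilon_ju_j,
\]
and put $u_0=m^2u_K$ and $c_0=u_0/m$. Sums over levels always run within $\rng1K$. We will use
\begin{equation}
\label{Equ:Par}
n_j\epsilon_j=m,\qquad n_j\sum_{l<j}\epsilon_l\le2m^{-K},\qquad\sum_{l<j}u_l\le\frac{2u_j}m,\qquad c_j=Km^{2+(K+2)(j-1)}.
\end{equation}

The input $X$ consists of a string $G$ of $u_0$ bits and, for each \emph{level} $j\in\rng1K$, three strings $A_j,B_j,E_j$ of $u_j$ bits each. Define the subvectors
\[
P_j=(G,A_{j+1},\ldots,A_K),\qquad F_j=(P_j,A_j,E_j,B_j,B_{j+1},\ldots,B_K).
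\]
In each use, the channel draws a state $S\in\rng1{K+1}$ with $\mathbb P[S=j]=\epsilon_j$ for $j\le K$. Every output contains $S$, the hash functions that it uses, and the following items.
\begin{enumerate}
\item The string $G$ with probability $1/m$, independently of everything else, and an erasure otherwise.
\item For each level $l<S$, a \emph{plain} hash of $(A_l,B_l)$ of length $u_l$.
\item If $S=j\le K$, three further hashes, whose arguments are given in this table.
\end{enumerate}
\begin{center}
\begin{tabular}{l|c|c|c}
hash & length & at $Z$ and at $Y_l$, $l\ne j$ & at $Y_j$\\\hline
guard & $u_j$ & $P_j$ & $(P_j,A_j)$\\
short & $u_j$ & $(P_j,A_j,B_j)$ & $F_j$\\
long & $r_j$ & $F_j$ & $F_j$
\end{tabular}
\end{center}
The hashes in one output have total length at most $3u_K$.

The channels to $Y_j$ and $Z$ differ only in state $j$, where two hashes of length $u_j$ have larger arguments at $Y_j$. We enlarge these arguments one at a time and apply Lemma~\ref{Lem:Mono} conditionally on the rest of the output. This gives the left inequality in
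\begin{equation}
\label{Equ:Range}
0\le D_j(X)\le2c_j,
\end{equation}
and the right one follows from the lengths of the two hashes. Hence the BC is more capable.

\subsection{Short Blocks}
\begin{Prop}
\label{Prop:Short}
For every $k\ge1$ and every distribution of $X^k$,
\[
\frac{\I(X^k;Y_1^k)}{c_0}+\sum_{j=1}^K\frac{D_j(X^k)}{c_j}\le k\Big(1+\frac{18Kk}m\Big).
\]
\end{Prop}
\begin{IEEEproof}
The idea is that receiver $j$ has an advantage only if, on all higher levels, $A_l$ is nearly known and $B_l$ is nearly uniform. The higher receivers then have almost none.

\step{1. One letter} By Lemma~\ref{Lem:Hash}, the three hashes of state $j$ have entropy within $3$ bits of $\E y_j$ at $Y_j$ and of $\E z_j$ at $Z$, where
\begin{align*}
y_j&=\min\big[r_j+2u_j,\ \imath(P_jA_j)+r_j+u_j,\ \imath(F_j)\big],\\
z_j&=\min\big[r_j+2u_j,\ \imath(P_j)+r_j+u_j,\ \imath(P_jA_jB_j)+r_j,\ \imath(F_j)\big].
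\end{align*}
Put $\phi_j=y_j-z_j\ge0$. In state $j$, the plain hashes add at most $2u_j/m$ to the entropy difference by \eqref{Equ:Par}. The event that $G$ is revealed adds at most another $2u_j/m$. Since $6\le u_j/m$, we get
\begin{equation}
\label{Equ:Phi}
D_j(X)/c_j\le\E\phi_j/u_j+5/m.
\end{equation}

If $\phi_j>0$, then $z_j$ is smaller than both $r_j+2u_j$ and $\imath(F_j)$. Therefore $z_j=r_j+\min[\imath(P_j)+u_j,\ \imath(P_jA_jB_j)]$, and
\begin{equation}
\label{Equ:Active}
\imath(P_j)<2u_j,\qquad\imath(F_j)>r_j.
\end{equation}
Comparing this value of $z_j$ with the first two terms of $y_j$ gives
\begin{equation}
\label{Equ:PhiUp}
\phi_j\le u_j,\qquad\phi_j\le\imath(P_jA_j)+\big(u_j-\imath(B_j)\big)^+.
\end{equation}
Both bounds in \eqref{Equ:PhiUp} also hold if $\phi_j=0$.

\step{2. The advantages exclude each other} Let $\Delta_0=\imath(G)-u_0$, and for $j<l$ let
\[
\Delta_{jl}=\imath(F_j)-\imath(P_j)-\imath(B_l)-(3u_j+r_j-u_l).
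\]
The last bracket is the number of bits of $F_j$ outside $(P_j,B_l)$. Summing over the values of $G$ or $F_j$ shows that each of these variables satisfies $\E2^\Delta\le1$. Hence $\E\Delta^+\le\E\log(1+2^\Delta)\le1$.

Fix a realization of $X$. If all $\phi_j$ vanish, we use $\imath(G)\le u_0+\Delta_0^+$. Otherwise, let $j$ be the smallest index with $\phi_j>0$. For $l>j$, both $G$ and $(P_l,A_l)$ are subvectors of $P_j$. So \eqref{Equ:Active} gives
\[
\imath(G)<2u_j,\qquad\imath(P_lA_l)<2u_j,\qquad u_l-\imath(B_l)<5u_j+\Delta_{jl}.
\]
By \eqref{Equ:PhiUp}, $\phi_l\le7u_j+\Delta_{jl}^+$ for all $l>j$. In both cases,
\[
\frac{\imath(G)}{u_0}+\sum_l\frac{\phi_l}{u_l}\le1+\frac{15}m+\frac1{u_1}\Big(\Delta_0^++\sum_{j<l}\Delta_{jl}^+\Big).
\]
We take expectations and use \eqref{Equ:Phi} and $K^2/u_1\le1/m$. For every input distribution, this gives
\begin{equation}
\label{Equ:One}
\frac{\Ent(G)}{u_0}+\sum_j\frac{D_j(X)}{c_j}\le1+\frac{5K+16}m\le1+\frac{13K}m.
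\end{equation}

\step{3. Blocks of length $k$} Couple all outputs through the same states and erasures. We may take $Y_j^{i-1}=Z^{i-1}$ unless one of these letters is in state $j$. That event has probability at most $k/m$ and is visible in both outputs. By \eqref{Equ:Range},
\begin{equation}
\label{Equ:Hyb}
D_j(X_i|Y_j^{i-1}\tilde Z^{i+1})\le D_j(X_i|Z_{\sim i})+2kc_j/m.
\end{equation}
The output lengths give
\[
\I(X^k;Y_1^k)\le\sum_{i=1}^k\Big[\frac{\Ent(G_i)}m+3u_K\Big],\qquad\Ent(G_i)\le\Ent(G_i|Z_{\sim i})+k\Big(\frac{u_0}m+3u_K\Big).
\]
Together with Lemma~\ref{Lem:Tel}, these bounds show that the left side of the proposition is at most
\[
\sum_{i=1}^k\Big[\frac{\Ent(G_i|Z_{\sim i})}{u_0}+\sum_j\frac{D_j(X_i|Z_{\sim i})}{c_j}+\frac{2Kk+3k+3}m\Big].
\]
Applying \eqref{Equ:One} to the conditional distributions of $X_i$ given $Z_{\sim i}$ completes the proof.
\end{IEEEproof}

\subsection{Long Blocks}
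\begin{Prop}
\label{Prop:Long}
There is a distribution of the levels of $X^{n_1}$ such that, for every fixed sequence $G^{n_1}$ and simultaneously for all $j\in\rng1K$,
\[
D_j(X^{n_1})\ge n_1c_j\big(1-6/\sqrt m\big).
\]
\end{Prop}
\begin{IEEEproof}
We specify the distribution and then compare the two minima in Lemma~\ref{Lem:Hash}.

\step{1. Input distribution} For each level $l$, divide $\rng1{n_1}$ into consecutive intervals of length $n_l$, called the \emph{chains} of level $l$. Since $n_{l+1}$ divides $n_l$, the chains are nested. Let all $B_{l,i}$ and $E_{l,i}$ be independent and uniform; we call them the \emph{variables}. Set $A_{l,i}=0$ at the first position of a chain of level $l$, and
\[
A_{l,i}=B_{l,i-1}
\]
at all other positions.

\step{2. Costs} Fix $j$ and a state sequence. The \emph{cost} of a set $\mathcal T$ of hashes is the number of bits in the variables that enter $\mathcal T$, plus the total length of the hashes outside $\mathcal T$. Let $\psi_Y$ and $\psi_Z$ be the minimum costs for the outputs of $Y_j$ and $Z$. The block contains at most $(K+2)n_1\le2Kn_1$ hashes, so Lemma~\ref{Lem:Hash} gives
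\begin{equation}
\label{Equ:Cut}
D_j(X^{n_1})\ge\E[\psi_Y-\psi_Z]-4Kn_1,
\end{equation}
where the expectation is over the states.

\step{3. Clean chains} A chain of level $l$ \emph{owns} the variables and plain hashes of level $l$ at its positions. It also owns the three hashes at each of its positions in state $l$. An \emph{intruder} of this chain is a position in it whose state is smaller than $l$.

Let $\mathcal I$ be a chain of level $j$. Its \emph{family} is the smallest set of chains that contains $\mathcal I$ and obeys the following rule. If a member of level $l$ has a position $i$ in state $l$, then the chains of levels $l+1,\ldots,K$ through $i$ are members. Every member other than $\mathcal I$ has an intruder, namely a position that caused its inclusion. We call $\mathcal I$ \emph{clean} if it has no intruder and every other member has exactly one.

Suppose that $\mathcal I$ is clean. By the rule above, the hashes owned by its family involve only variables owned by the family. No other hash involves these variables. Indeed, a hash that involves a variable of a member without being owned by that member is located at an intruder of it. The only intruder is the position that caused the inclusion, and its three hashes are owned by the family.

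The families of different chains of level $j$ are disjoint. Hence $\psi_Y$ and $\psi_Z$ split into one minimum for each clean family and one for the remaining hashes. The latter is at least as large for $Y_j$ as for $Z$, because enlarging arguments cannot lower a cost.

\step{4. The eavesdropper on a clean family} Let $\beta$ be the total number of bits in the $B$-variables of the family. Match a plain or short hash of level $l$ at position $i$ with $B_{l,i}$. Match a long hash at a position $i$ in state $l$ with $B_{l+1,i},\ldots,B_{K,i}$. Every $B$-variable of the family is used exactly once, and the lengths agree. So the hashes other than the guards have total length $\beta$.

Call $B_{l,i}$ \emph{early} if it belongs to a member other than $\mathcal I$ and $i$ precedes the intruder of that member. Let $\mathcal T$ consist of all guards of the family and all hashes matched with early variables. The latter are plain or short.

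If a member of level $l$ has a position $i$ in state $l$, then $i$ is the intruder of all higher chains through it. So $P_{l,i}$ consists of constants and early variables. Also, if $B_{l,i}$ is early, then $A_{l,i}$ is early or zero. It follows that only early variables enter $\mathcal T$. The hashes outside $\mathcal T$ are matched with the remaining $B$-variables. The minimum cost for $Z$ is therefore at most $\beta$.

\step{5. Receiver $j$ on a clean family} Let $J$ be the number of positions of $\mathcal I$ in state $j$. Keep the matching on all levels above $j$, and reverse it on level $j$ as follows. At each position $i$ of $\mathcal I$ except the first, match the plain or guard hash of level $j$ with $A_{j,i}=B_{j,i-1}$. At each position in state $j$, match the short hash with $E_{j,i}$.

At $Y_j$, every hash now involves the variables matched with it, and these have at most as many bits as the hash. No variable is matched twice. Hence every cost is at least the number of matched bits, which is $\beta+(J-1)u_j$. A clean family thus contributes at least $(J-1)u_j$ to $\psi_Y-\psi_Z$.

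\step{6. Most chains are clean} If $\mathcal I$ is not clean, there are levels $j=l_0<\cdots<l_s$, with $s\ge0$, and positions $i_0,\ldots,i_s$ such that:
\begin{itemize}
\item $i_0\in\mathcal I$, and for $a\ge1$ the position $i_a\ne i_{a-1}$ lies in the chain of level $l_a$ through $i_{a-1}$;
\item $i_a$ is in state $l_a$ for $a<s$, and the state of $i_s$ is smaller than $l_s$.
\end{itemize}
In a shortest such sequence, all positions are distinct. To see this, note that $i_0,\ldots,i_{s-1}$ have distinct states. If $i_s=i_a$ with $a<s-1$, then the levels $l_0,\ldots,l_a,l_s$ and the positions $i_0,\ldots,i_a,i_{s-1}$ form a shorter sequence. The states are independent, so the union bound and \eqref{Equ:Par} give
\[
\mathbb P[\mathcal I\text{ is not clean}]\le\sum_{s\ge0}\binom{K-1}sm^s\cdot2m^{-K}=\frac2m\Big(1+\frac1m\Big)^{K-1}\le\frac6m.
\]
The count $J$ is binomial with mean $m$, so $\E J^2\le m^2+m$. By the Cauchy--Schwarz inequality,
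\[
\E\big[(J-1)\mathbf 1\{\mathcal I\text{ is clean}\}\big]\ge m-1-\sqrt{6(m+1)}\ge m\big(1-4/\sqrt m\big).
\]
There are $n_1/n_j$ chains of level $j$, and $mu_j/n_j=c_j$. Hence $\E[\psi_Y-\psi_Z]\ge n_1c_j(1-4/\sqrt m)$. Since $c_j\ge Km^2$, the proposition follows from \eqref{Equ:Cut}.
\end{IEEEproof}

\section{The Gap to the Secrecy Capacity Region}
\label{Sec:Gap}
In this section, we determine the worst-case gap for $K$ cognizant receivers, and then turn to a single confidential message.

\subsection{The Exact Factor for More Capable Channels}
\begin{mytheo}
\label{Ther:Main}
Let $K\ge2$ and $k\ge1$. Put $\lambda^*=K+1$ for either individual secrecy criterion, and $\lambda^*=K$ for joint secrecy.
\begin{enumerate}
\item For every $0<\lambda<\lambda^*$, there is a more capable BC with $K$ legitimate receivers and an achievable tuple with $R_c=0$ that lies outside $\lambda\mathcal R_k$.
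\item Every more capable BC with $K$ legitimate receivers satisfies $\mathcal C\subseteq\lambda^*\mathcal R_1\subseteq\lambda^*\mathcal R_k$.
\end{enumerate}
\end{mytheo}
\begin{IEEEproof}
We begin with achievability. Take the channel of Section~\ref{Sec:Channel} and put $\gamma=1-7/\sqrt m$.

\step{1. Input block} Let $b$ be a large multiple of $n_1$. On the $K$ levels, use independent copies of the distribution in Proposition~\ref{Prop:Long}. All nodes observe $G$ through an erasure channel of capacity $c_0$. Independently of the levels, let $G^b$ be uniform on a code for this erasure channel, with a fixed rate in $(\gamma c_0,c_0)$ and vanishing error probability. By Fano's inequality, $\Ent(G^b|Y_j^b)$ and $\Ent(G^b|Z^b)$ are $o(b)$. Moreover,
\[
D_j(X^b)\ge D_j(X^b|G^b)-\Ent(G^b|Y_j^b).
\]
For large $b$ we therefore have $D_j(X^b)>b\gamma c_j$ for all $j$, and $\I(X^b;Z^b)>b\gamma c_0$. With $s_j=\gamma c_j$, we can choose $\theta$ such that
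\begin{equation}
\label{Equ:Theta}
\theta>\tfrac1b\I(X^b;Z^b)>\gamma c_0,\qquad\theta+s_j<\tfrac1b\I(X^b;Y_j^b)\quad\text{for all }j.
\end{equation}
Note that $s_1<\cdots<s_K$ and $\theta>\sum_js_j$.

\step{2. Rates} For the individual criteria, put $R_c=0$, $R_0=\theta-a$ and $R_j=a+s_j$, where
\[
a=\frac{\theta-\sum_{j<K}s_j}{K-1}\quad\text{for secrecy of flows},\qquad a=\frac{\theta-\sum_{j\le K}s_j}K\quad\text{for secrecy of messages}.
\]
All rates are nonnegative. In the first case, $R_\otimes=\sum_{j=1}^{K-1}R_j=\theta$. In the second case, $R_0-R_K=\theta-2a-s_K\ge0$, so $R_\otimes=\sum_{j=1}^KR_j=\theta$. In both cases $R_0+R_j=\theta+s_j$, and the tuple is achievable by \eqref{Equ:Theta} and Proposition~\ref{Prop:Ach} with $R_r=0$. For joint secrecy, take $R_c=R_0=0$, $R_j=s_j$ and $R_r=\theta$.

\step{3. Comparison with the formula} Suppose that the tuple lies in $\lambda\mathcal R_k$. Since $R_\otimes$ scales with the rates, \eqref{Equ:b} gives a pair $(U,X^k)$ with $D_j(X^k|U)\ge k\gamma c_j/\lambda$ for all $j$. For the individual criteria, \eqref{Equ:c} also gives $\I(X^k;Y_1^k|U)\ge k\gamma c_0/\lambda$. Applying Proposition~\ref{Prop:Short} for each value of $U$, we obtain
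\[
\frac{\lambda^*}\lambda\Big(1-\frac7{\sqrt m}\Big)\le1+\frac{18Kk}m.
\]
This is false for large $m$, which proves the first part.

\step{4. Converse} Consider any more capable BC and a sequence of codes for an achievable tuple. Let $M=(M_0,\ldots,M_K)$, and let $M'$ be a protected group that attains the minimum in the definition of $R_\otimes$. Secrecy and Fano's inequality give $\I(M';Z^n|M_c)\le\I(M';Z^n)+\Ent(M_c|Z^n)=o(n)$. Hence
\begin{equation}
\label{Equ:Leak}
\I(M;Z^n|M_c)\le nR_\otimes+o(n).
\end{equation}
Let $T$ be uniform on $\rng1n$, and put $X=X_T$ and $U_j=(T,M_c,Y_j^{T-1},\tilde Z^{T+1})$. Omitting terms of order $o(n)$, we have
\begin{align}
n(R_0+R_j-R_\otimes)&\overset{(a)}\le\I(M;Y_j^n|M_c)-\I(M;Z^n|M_c)\nonumber\\
&=D_j(X^n|M_c)-D_j(X^n|M_cM)\overset{(b)}\le nD_j(X|U_j),\label{Equ:Conv}
\end{align}
where $(a)$ follows from Fano's inequality, the independence of the messages and \eqref{Equ:Leak}, while $(b)$ follows from Lemma~\ref{Lem:Tel}. Fano's inequality and the chain rule also give, up to $o(1)$,
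\[
R_c\le\min\big[\I(U_j;Z),\I(U_j;Y_j)\big],\qquad R_c+R_0+R_j\le\I(X;Y_j).
\]
Since $\I(U_j;Y_j)+D_j(X|U_j)=\I(U_j;Z)+D_j(X)$, the pair $(U_j,X)$ satisfies \eqref{Equ:a}, \eqref{Equ:b}, \eqref{Equ:d} and \eqref{Equ:e} for receiver $j$. A constant $U_0$ satisfies \eqref{Equ:c} for all receivers.

Let $V$ be uniform on $\rng0K$ and independent of everything else, and put $U=(V,U_V)$. Each right side in \eqref{Equ:Reg} is then the average of its $K+1$ values at $U_0,\ldots,U_K$. All these values are nonnegative, and one of them is at least the left side. So the tuple divided by $K+1$ satisfies \eqref{Equ:Reg} up to $o(1)$. Under joint secrecy, \eqref{Equ:c} follows from \eqref{Equ:b}, so we omit $U_0$ and obtain the factor $K$. By the support lemma \cite[Appendix C]{EGK}, the right sides of \eqref{Equ:Reg} range over a compact set. We may therefore let $n\to\infty$ and take the closure.
\end{IEEEproof}

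\begin{Coro}
The region of \cite[Theorem 6]{MSB} is not in general the individual secrecy capacity region for two more capable receivers. The smallest dilation of it that always contains the capacity region is three, and the same holds for each of its fixed-length extensions.
\end{Coro}
\begin{IEEEproof}
Take $K=2$ and secrecy of flows in Theorem~\ref{Ther:Main}.
\end{IEEEproof}

\begin{Remark}
If all receivers are less noisy than the eavesdropper, then $\mathcal C\subseteq\mathcal R_1$, by the usual argument for such channels \cite{CEG}. Indeed, for $U=(T,M_c,\tilde Z^{T+1})$ we have $D_j(X|U_j)\le D_j(X|U)$. This turns \eqref{Equ:Conv} into \eqref{Equ:b}. It also gives \eqref{Equ:c}, because $\frac1n\I(X^n;Y_j^n|M_c)=D_j(X|U_j)+\I(X;Z|U)$. The other bounds follow from $R_c\le\I(U;Z)\le\I(U;Y_j)$. The whole gap thus arises in passing from less noisy to more capable channels.
\end{Remark}

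\subsection{A Single Confidential Message}
We now keep only $M_0$, so that there is no side information and the three criteria coincide. For a BC with $N$ legitimate receivers, let $C_s$ be the secrecy capacity. The largest rate allowed by $\mathcal R_k$ is
\[
C_k=\max_{(U,X^k)}\ \min_{\nu}\ \tfrac1kD_\nu(X^k|U),
\]
where $\nu$ runs over the receivers.

\begin{mytheo}
\label{Ther:Single}
For all integers $L\ge2$ and $k\ge1$, there is a more capable BC with $N\le(144kL)^{2L^2}$ legitimate receivers such that $C_s>0$ and $C_s\ge\frac L3C_k$.
\end{mytheo}
\begin{IEEEproof}
Take the channel of Section~\ref{Sec:Channel} with $K=L$ and $m=144kL$. By \eqref{Equ:Par}, the numbers $w_j=c_L/c_j$ are integers, and $N=\sum_jw_j\le m^{2L^2}$. Choose a map $\tau:\mathbb Z_N\to\rng1L$ that takes the value $j$ exactly $w_j$ times. The new input is $(\mu,X)$ with $\mu\in\mathbb Z_N$. Receiver $\nu\in\mathbb Z_N$ observes $(\mu,Y_{\tau(\nu+\mu)})$, and the eavesdropper observes $(\mu,Z)$. All nodes see $\mu$, so advantages can be computed conditionally on it. In particular, the new BC is more capable.

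For achievability, use each value of $\mu$ for one block of length $n_1$. Fill the blocks independently according to Proposition~\ref{Prop:Long}, with $G$ constant. Each receiver acts as $Y_j$ in $w_j$ of the $N$ blocks. Proposition~\ref{Prop:Ach} gives
\[
C_s\ge\Big(1-\frac6{\sqrt m}\Big)\frac1N\sum_jw_jc_j\ge\frac{Lc_L}{2N}.
\]

To bound $C_k$, condition on $U$ and $\mu^k$. Lemma~\ref{Lem:Tel} and \eqref{Equ:Hyb} remain valid when the index $j$ varies from letter to letter. At each letter, exactly $w_j$ receivers act as $Y_j$. By \eqref{Equ:One}, the average advantage over all receivers is at most
\[
\frac{c_L}N\sum_{i=1}^k\sum_j\Big[\frac{D_j(X_i|Z_{\sim i})}{c_j}+\frac{2k}m\Big]\le\frac{kc_L}N\Big(1+\frac{18Lk}m\Big)=\frac{9kc_L}{8N}.
\]
The minimum is at most the average, so $C_k\le9c_L/(8N)$. Hence $C_s\ge\frac49LC_k$.
\end{IEEEproof}

\subsection{Discussion}
1. The converse in \cite{MSB} fails at its Lemma~3, which removes a conditioning variable by fixing its best value. Doing so changes the distribution of $(U,X)$, and changes it differently for different receivers. A special case of that lemma reads $D_j(X|W)\le D_j(X)$ for all $W$. This is the less noisy condition itself, and it does not follow from the more capable one.

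2. Channel prefixing, indirect decoding and Marton coding, as used in \cite{LKPS}, \cite{CEG} and \cite[Propositions 1 and 2]{MSB}, do not close the gap. These schemes bound $R_0+R_j-R_\otimes$ by an expression of the form
\[
\I(V_j;Y_j|U)-\I(V_j;Z|U)=D_j(X|U)-D_j(X|UV_j)\le D_j(X|U),
\]
with one $U$ for all receivers. By Step~3 in the proof of Theorem~\ref{Ther:Main}, every region with such a constraint loses a factor of at least $K$ in the worst case. Theorem~\ref{Ther:Single} applies to such regions as well.

3. The additional unit in $K+1$ has a separate cause. Constraint \eqref{Equ:c} keeps the key-protected information out of the layer that the eavesdropper decodes, whereas our code sends it through $G$. Placing a one-time pad in the first layer is a known device; see \cite[Proposition 2]{MSB} and \cite{CKS}. Proposition~\ref{Prop:Short} shows that this loss adds in full to the loss caused by the chains.

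4. The alphabets in our examples are very large and depend on $k$. In Theorem~\ref{Ther:Main}, the margins $R_0+R_j-R_\otimes$ lie on widely separated scales, so the factor describes a dilation of the region and not a gain in sum rate. Theorem~\ref{Ther:Single} concerns a single rate, but needs many receivers. For fixed $k$, it gives a worst-case ratio of order at least $\sqrt{\log N/\log\log N}$, while Theorem~\ref{Ther:Main} gives the upper bound $N$. We have not determined the true order.

\section{Conclusion}
We compared the secrecy capacity regions of a BC with $K$ cognizant, more capable receivers with the $K$-receiver form of the formula of Mansour, Schaefer and Boche. The exact worst-case dilation is $K+1$ under both individual secrecy criteria and $K$ under joint secrecy. For their two-receiver individual secrecy theorem it is three. No extension of the formula to blocks of a fixed length reduces these factors. For a single confidential message, the worst-case loss of each such extension grows without bound with the number of more capable receivers.

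\appendices
\section{Proof of Lemma \ref{Lem:Tel}}
\label{App:Tel}
By the chain rule and the memoryless property,
\[
\I(X^n;Y_j^i\tilde Z^{i+1}|W)-\I(X^n;Y_j^{i-1}\tilde Z^i|W)=D_j(X_i|W\,Y_j^{i-1}\tilde Z^{i+1}).
\]
The left sides telescope when summed over $i$. The argument does not require the receiver's channel to be the same at every letter.

\section{Proof of Lemma \ref{Lem:Hash}}
\label{App:Hash}
Let $X'$ be an independent copy of $X$, and fix $x$ in the support. Split the values of $X'$ according to the set $\mathcal T$ of indices $a$ for which $V_a(X')=V_a(x)$. Each hash outside $\mathcal T$ collides independently with probability $2^{-b_a}$. With the probability taken over $X'$ and the hash functions,
\[
\mathbb P[W(X')=W(x)]\le\sum_{\mathcal T}Q\big((V_a(x))_{a\in\mathcal T}\big)\,2^{-\sum_{a\notin\mathcal T}b_a}\le2^{s-\psi(x)}.
\]
Jensen's inequality, applied to the average over the hash functions, gives $\Ent(W)\ge\E\psi(X)-s$.

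For the upper bound, let $\mathcal T=\mathcal T(X)$ attain the minimum. Given the hash functions, $W$ is determined by $\mathcal T$, the subvectors $(V_a)_{a\in\mathcal T}$ and the hashes outside $\mathcal T$. Therefore
\[
\Ent(W)\le s+\Ent\big((V_a)_{a\in\mathcal T}\,\big|\,\mathcal T\big)+\E\sum_{a\notin\mathcal T}b_a.
\]
Entropy is at most cross entropy, so the middle term is at most $\E\,\imath((V_a)_{a\in\mathcal T})$. Hence $\Ent(W)\le\E\psi(X)+s$.

\section{Proof of Lemma \ref{Lem:Mono}}
\label{App:Mono}
We use the functional representation argument \cite[Appendix B]{EGK}. For each value $v$, draw an extension $g(v)$ from the conditional distribution of $V'$ given $V=v$. Make these draws independently of $V$ and of the hash function $h$. Then $g(V)$ has the distribution of $V'$, and
\[
\Ent\big(h(V')\,\big|\,h\big)=\Ent\big(h(g(V))\,\big|\,h\big)\ge\Ent\big(h(g(V))\,\big|\,h,g\big).
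\]
Every realization of $g$ is injective, so $h\circ g$ is a uniformly random function on the support of $V$. The last term is thus the entropy of a hash of $V$.

\end{document}
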